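# Online hierarchical clustering on randomly ordered streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajagopalan et al. (2019) proposed two online hierarchical clustering algorithms. OTD, a top-down insertion rule, has a Moseley–Wang (MW) revenue guarantee on well-separated data. OHAC, a split-and-merge rule, has no quality guarantee. We ask what these algorithms compute when the data are not separated but arrive in random order.

The answer reverses their standing. *OTD forgets the data*: on i.i.d. streams with connected support and standard similarities, its tree converges in triplet distance to the tree that merely lists the points in order of arrival. This includes every Gaussian mixture, however well separated. In contrast, OHAC inherits the guarantees of offline average linkage. It achieves $\frac13-O(\kappa^{-1/2})$ for similarities in $[0,1]$ with average degree $\kappa$, and $\frac12-O(\log n/n)$ on the line. The first bound holds for *every* splitting procedure, even an adversarial one.

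## 1 Introduction

An online clustering algorithm sees both a dataset and an arrival order. When the order is random it carries no information, and one would hope for two things:

- the output reflects the data rather than the order;
- an online version of an offline method keeps that method's guarantees.

We examine these properties for the two algorithms of Rajagopalan et al. (2019). Those authors prove that OTD is a $\beta/3$-approximation to the MW revenue under a $\beta$-separation assumption. They also observe that OTD reaches $1/3$ on datasets that are not well separated, and take this as evidence of good cluster quality. However, a tree that ignores the data also earns $1/3$, and on their four largest datasets OTD scores $0.33$ or $0.34$. The quality of OHAC is supported only by experiments.

Our contributions are the following.

1. We identify the limit of OTD on i.i.d. streams (Theorem 1). It is the arrival-order caterpillar. Its revenue fraction tends to exactly $1/3$, and its triplet distance from offline hierarchical agglomerative clustering (HAC) tends to $2/3$. Both are the values for a random tree.
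2. We prove a revenue inequality for every algorithm that splits its tree and re-merges the pieces by average linkage (Theorem 2). In random order it gives the $1/3$ guarantee up to an explicit error, with no separation assumption (Theorem 3). Neither the assumption on the order nor the error term can be dropped (Proposition 1).
3. On the line, we show that OHAC's own splitting rule also preserves the offline factor $1/2$ (Theorem 4). There OHAC strictly beats a random tree on streams where OTD does not.

Section 2 gives background. Sections 3 and 4 treat OTD and OHAC, and Section 5 revisits the published experiments. Full proofs are in Appendix A.

## 2 Background and related work

### 2.1 Hierarchies and objectives

We label $n\ge3$ points by arrival time and write $X_t=\{1,\dots,t\}$. A *hierarchy* is a rooted binary tree on the points, and we identify each node with its set of leaves. Similarities $w_{ij}$ are symmetric, with total $W=\sum_{i<j}w_{ij}$. For disjoint sets, $w(A,B)$ and $\bar w(A,B)$ denote the total and the average similarity between them. The average over distinct pairs in $A$ is $\bar w(A)$.

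Write $ij|k$ if some node contains $i$ and $j$ but not $k$. Each triple has exactly one such resolution. The *triplet distance* $\Delta_{\rm trip}$ is the fraction of triples that two hierarchies resolve differently.

**Definition 1 (Moseley and Wang, 2017).** The *revenue* of a hierarchy $T$ is
$$\operatorname{Rev}(T)=\sum_{i<j}w_{ij}\,\bigl(n-|\operatorname{lca}(i,j)|\bigr)=\sum_{ij|k}w_{ij},$$
where the last sum has one term for each unordered triple.

This is the complement of the cost of Dasgupta (2016). For $w\ge0$, the optimal revenue satisfies $\mathrm{OPT}\le(n-2)W$. A uniformly random hierarchy has expected revenue
$$\mathrm{Rand}:=\tfrac13(n-2)W.$$

**Definition 2.** The *arrival caterpillar* $C_n$ has internal nodes $X_2\subset\dots\subset X_n$. Equivalently, $ij|k$ whenever $i<j<k$.

By *random order* we mean that a fixed dataset is shuffled uniformly. In that case $\mathbb E\operatorname{Rev}(C_n)=\mathrm{Rand}$. An i.i.d. stream is in random order conditionally on its sample.

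### 2.2 Offline algorithms

Throughout, HAC uses average linkage: it repeatedly merges two trees $A,B$ that maximize $\bar w(A,B)$. Moseley and Wang (2017) showed that it earns at least $\mathrm{Rand}$, and Charikar et al. (2019a) showed that the resulting factor $1/3$ is tight. On the line it achieves $1/2$ (Charikar et al., 2019b). Jowhari (2024) extended the bound $\mathrm{Rand}$ to trees that are locally optimal under interchanges. A different, semidefinite approach achieves $0.585$ (Alon et al., 2020).

### 2.3 Online algorithms

Arslan and Koditschek (2014) gave a top-down insertion rule with a different stopping test from OTD's. PERCH (Kobren et al., 2017) and GRINCH (Monath et al., 2019) recover flat clusterings under separation assumptions. Rajagopalan et al. (2021) prove revenue guarantees for hyperplane-based methods on geometric streams. DynHAC (Yu et al., 2025) maintains a $(1+\varepsilon)$-approximate HAC tree, and may rebuild all of it in one update.

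Our results differ from this work in two respects.

1. Theorem 1 determines the limiting tree of an insertion rule, rather than a bound on its score.
2. The analyses of average linkage above need every merge to be justified against the *current* dataset. Theorem 2 allows merges that were made on an old prefix and never checked again. To our knowledge it gives the first revenue guarantee for OHAC.

## 3 Online top down clustering (OTD)

### 3.1 The OTD algorithm

We follow Algorithm 1 of Rajagopalan et al. (2019). A new point $x$ starts at the root. If the current subtree $S$ is a leaf, or if $\bar w(S)\ge\bar w(S,\{x\})$, then $x$ becomes the sibling of $S$. Otherwise $x$ moves to the child with the larger average similarity to $x$. An insertion never changes the resolution of an existing triple.

### 3.2 The limit of OTD

We write the similarity in its Hoeffding decomposition. In the notation below, $c$ is the mean similarity and $c+h(x)$ is the mean similarity to $x$.

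**Assumption 1.** The points $x_1,x_2,\dots$ are i.i.d. from an atomless distribution with support $\mathcal X\subseteq\mathbb R^d$, and
$$w(x,y)=c+h(x)+h(y)+\langle\phi(x),\phi(y)\rangle .$$
Here $h$ and $\phi$ are continuous, $\phi$ takes values in a separable Hilbert space, $\mathbb Eh=0$, $\mathbb E\phi=0$ and $\mathbb E\|\phi\|^2<\infty$. In addition:

- **(a)** $h$ and $\phi$ are bounded on $\{x\in\mathcal X:h(x)>0\}$.
- **(b)** There are no ties: almost surely $h(x_1)\ne0$, and $\sum_{j=2}^r\bigl(h(x_j)+\langle\phi(x_1),\phi(x_j)\rangle\bigr)\neq0$ for every $r\ge2$.
- **(c)** The set $\mathcal X^\circ=\{x\in\mathcal X:(h(x),\phi(x))\ne(0,0)\}$ is connected.

Any distribution with a density, finite variance and connected support satisfies Assumption 1, both for squared Euclidean distance and for the Gaussian kernel of any fixed bandwidth (Appendix B). In particular, every finite mixture of nondegenerate Gaussians does.

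**Theorem 1.** *Under Assumption 1, let $T_n$ be the output of OTD. The following hold in probability as $n\to\infty$.*

1. $\Delta_{\rm trip}(T_n,C_n)\to0$.
2. $\operatorname{Rev}(T_n)=\mathrm{Rand}+o(n^3)$. *If $c\neq0$, then* $\operatorname{Rev}(T_n)/((n-2)W)\to\frac13$.
3. $\Delta_{\rm trip}(T_n,H_n)\to\frac23$ *for any hierarchies $H_n$ that depend only on the unordered sample, such as those of offline HAC.*
4. *The height of $T_n$ is $\Theta(n)$, while the depth at which $x_n$ is inserted is bounded in probability.*

*Proof sketch (full proof in Appendix A.1).* A point with $h<0$ stops at the root and starts a new side branch. A point with $h>0$ walks past the side branches, newest first, and enters the first one that it prefers to the bulk of the data. We must show that it does not walk far.

By stationarity, every side branch stays finite in the limiting process. Suppose that a positive fraction of points passed all the branches. Connectedness lets us seed a branch that attracts such points, and a convexity argument shows that this branch never stops growing. This is a contradiction. ∎

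The theorem gives no rate, and convergence may be slow when the support is nearly disconnected.

## 4 Online HAC (OHAC)

### 4.1 The split-and-merge recipe

Rajagopalan et al. (2019) describe a general recipe, which we formalize as follows. In round $t$:

1. Delete a set of internal nodes of $T_{t-1}$ that is closed under taking parents.
2. Add point $t$ to the resulting forest.
3. Run HAC on the forest to obtain $T_t$.

The rule used in step 1 is the *splitting procedure*. It may be arbitrary, and may even depend on future points. OHAC deletes the ancestors of the earlier point most similar to $t$.

Let $t(v)$ be the round in which node $v$ was created, where a rebuilt node counts as new and $t(\{i\})=i$. Then $v\subseteq X_{t(v)}$, and $t(\cdot)$ is nondecreasing towards the root. We use one property of HAC, which also underlies the offline analyses.

**Fact 1.** *Suppose HAC merges $A$ and $B$ into $v$, and $R$ is a union of other trees in the forest at that moment. Then*
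$$|R|\,w(A,B)\ge|B|\,w(A,R),\qquad |R|\,w(A,B)\ge|A|\,w(B,R).$$
*In particular, this holds for $R=X_{t(v)}\setminus v$.*

Indeed, $\bar w(A,B)$ is at least $\bar w(A,C)$ and $\bar w(B,C)$ for each tree $C$ in $R$. Clear denominators and sum over $C$.

### 4.2 Approximation guarantee for every splitting procedure

Center each row of the similarity matrix:
$$m_i=\frac1{n-1}\sum_{k\ne i}w_{ik},\qquad e_{ik}=w_{ik}-m_i\quad(k\ne i),\qquad e_{ii}=0 .$$

**Definition 3.** The *drift* of point $i$ is $D_i=\max_{0\le t\le n}\sum_{k>t}e_{ik}\ge0$.

The drift measures how much more similar $i$ is to a suffix of the stream than to the stream as a whole. Unlike $\beta$-separation, it does not depend on the algorithm's tree.

**Theorem 2.** *For all real similarities, every order and every splitting procedure,*
$$\operatorname{Rev}(T_n)\ \ge\ \frac{n-2}{3}\Bigl(W-2\sum_iD_i\Bigr).$$
*If $w\ge0$, then also $\operatorname{Rev}(T_n)\ge\frac13\operatorname{Rev}(C_n)$.*

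*Proof sketch (full proof in Appendix A.2).* Fact 1 handles a triple $ij|k$ if $k$ was present when $\operatorname{lca}(i,j)$ was created. For the other triples, we show that every node $S$ satisfies $\sum_{i,j\in S}e_{ij}\ge-\sum_{i\in S}D_i$. Each merge takes a convex combination of the errors, so they do not accumulate with the height of $S$. The old subtree containing $i$ grows with $k$, so the remaining terms are bounded by suffix sums. ∎

**Theorem 3.** *In random order, every splitting procedure satisfies*
$$\mathbb E\operatorname{Rev}(T_n)\ge\frac{n-2}3\Bigl(W-7\sum_i\sigma_i\Bigr),\qquad \sigma_i^2=\sum_ke_{ik}^2 .$$
*In particular, if $w_{ij}\in[0,1]$ and the average degree is $\kappa=2W/n>0$, then*
$$\mathbb E\operatorname{Rev}(T_n)\ge\bigl(1-14/\sqrt\kappa\bigr)\,\mathrm{Rand}.$$
*For arbitrary $w\ge0$, we have $\mathbb E\operatorname{Rev}(T_n)\ge\frac19\mathrm{OPT}$.*

Since $\mathrm{Rand}\ge\mathrm{OPT}/3$, OHAC is a $(\frac13-o(1))$-approximation whenever $\kappa\to\infty$.

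The freedom in the splitting procedure is useful. The nearest neighbor search may be replaced by any heuristic. One may also delete only the top $O(\sqrt{t/\log t})$ ancestors. This gives the $O(t)$ update time of Rajagopalan et al. (2019) for their admissible linkages, without their balance assumption, and Theorem 3 still applies.

Neither the random order nor the error term can be removed.

**Proposition 1.**

1. *For some $w\ge0$ and some order, OHAC earns $O(1/n)\cdot\mathrm{OPT}$.*
2. *There are a constant $c_0>0$, a splitting procedure, and instances with weights in $[0,1]$ and arbitrarily large $\kappa$, such that in random order $\mathbb E\operatorname{Rev}(T_n)\le(1-c_0/\sqrt\kappa)\,\mathrm{Rand}$.*

### 4.3 Beyond the random baseline

No bound for all splitting procedures can exceed $\mathrm{Rand}$, because never splitting produces $C_n$. Splitting at the nearest neighbor does better.

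**Theorem 4.** *Let the points be distinct reals, and let $w_{ij}=g(|x_i-x_j|)$ with $g\ge0$ strictly decreasing. Put $U=\sum_{x_a<x_b<x_c}(w_{ab}+w_{bc})$, so that $U\ge\mathrm{OPT}$. In random order, OHAC satisfies*
$$\mathbb E\operatorname{Rev}(T_n)\ \ge\ \frac U2-W\ln n\ \ge\ \frac U2\Bigl(1-\frac{3\ln n}{n-2}\Bigr).$$

This asymptotically matches the bound $U/2$ of Charikar et al. (2019b) for offline HAC. Moreover,
$$\frac U2-\mathrm{Rand}=\frac16\sum_{x_a<x_b<x_c}(w_{ab}+w_{bc}-2w_{ac}),$$
and every term is positive. Take the Gaussian kernel and i.i.d. points from any density on the line with connected support. Then OHAC beats a random tree by $\Omega(n^3)$ in expectation, whereas OTD's advantage is $o(n^3)$.

## 5 Comparison with the reported experiments

The table lists the revenue fractions from Table 1 of Rajagopalan et al. (2019), sorted by dataset size. We ran no new experiments.

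| | iris | glass | gmm-8 | gmm-1 | mnist | gmm-100 | ILSVRC12 |
|---|---|---|---|---|---|---|---|
| $n$ | 150 | 214 | 800 | 1K | 55K | 1M | 1.3M |
| OTD | 0.47 | 0.53 | 0.40 | 0.34 | 0.34 | 0.33 | 0.33 |
| OHAC | 0.74 | 0.68 | 0.95 | 0.57 | 0.34 | 0.44 | 0.40 |

The first row of scores approaches $1/3$, as Theorem 1 would predict. The second stays above $1/3$, in line with Theorem 3. The similarities and arrival orders of those runs are not specified, so this is a consistency check only.

## 6 Conclusion

On regular i.i.d. streams, OTD attains $1/3$ because its triplets asymptotically record only the arrival order. Split-and-merge algorithms keep the guarantee of average linkage on shuffled streams, however rarely they revisit old merges.

Two questions remain open. For arbitrary nonnegative weights, our random-order factor is $1/9$, and we do not know the best constant. We also do not know whether OHAC strictly beats a random tree on regular distributions in dimension two and higher.

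## Appendix A: Proofs

### A.1 Proof of Theorem 1

We first analyze a limiting process and then couple it to OTD.

**The stack process.** Call $x\in\mathcal X$ *inner* if $h(x)>0$ and *outer* if $h(x)<0$. A *bag* is a finite nonempty multiset $B$ of points. It defines the affine function
$$G_B(\xi)=\sum_{a\in B}\bigl(h(a)+\langle\xi,\phi(a)\rangle\bigr),$$
which satisfies
$$\bar w(B,\{x\})=c+h(x)+G_B(\phi(x))/|B|. \tag{1}$$
We say that $B$ *attracts* $x$ if $G_B(\phi(x))>0$.

The process starts with no bags. An outer point opens a new bag. An inner point joins the youngest bag that attracts it, and is discarded if there is none.

Extend the stream to an i.i.d. sequence indexed by $\mathbb Z$. As in Loynes (1962), we start the process further and further in the past. The bags opened at times $\ge s$ evolve identically in all runs started at or before $s$, because they have priority over older bags.

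We can therefore define the *lag* $\lambda_t=t-s$ if, in some run, $x_t$ opens or joins the bag opened at time $s$. Otherwise we set $\lambda_t=\infty$ and call $x_t$ *lost*. The sequence $(x_t,\lambda_t)$ is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic.

**Lemma 1.** *Almost surely, every bag receives finitely many points.*

*Proof.* This is a mass-transport argument (Benjamini et al., 1999). The expected number of points that ever belong to a bag opened at time $0$ is
$$\sum_{t\ge0}\Pr(\lambda_t=t)=\sum_{t\ge0}\Pr(\lambda_0=t)\le1 .$$
The same holds at every other opening time. ∎

Call a finite sequence in $\mathcal X$ *feasible* if its first term is outer and each later term is inner and attracted by the bag of its predecessors. Consecutive arrivals that form a feasible sequence all enter one bag. Feasibility is an open condition, and every nonempty relatively open subset of $\mathcal X^r$ has positive probability.

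Put $f(x,a)=h(a)+\langle\phi(x),\phi(a)\rangle$. For inner $y$ we have $f(y,y)>0$. Hence a feasible sequence ending in $y$ remains feasible when we append any number of copies of $y$.

**Lemma 2.** *Every inner point is the last term of a feasible sequence.*

*Proof.* Let $P$ be the set of last terms of feasible sequences. It contains all outer points, and these exist by (b) and $\mathbb Eh=0$. Let $Q$ be the set of inner points outside $P$.

Suppose $x$ is inner, $a\in P$ and $f(x,a)>0$. If $a$ is outer, then $(a,x)$ is feasible. If $a$ is inner, take a feasible sequence ending in $a$ and repeat $a$ until the bag attracts $x$. In both cases $x\in P$. Hence $f\le0$ on $Q\times P$, and by continuity on $\overline Q\times\overline P$.

By (b), the set $P\cup Q\subseteq\mathcal X^\circ$ has full measure, so it is dense in $\mathcal X$. If $Q\neq\emptyset$, then (c) gives a point $p\in\mathcal X^\circ\cap\overline P\cap\overline Q$. This point has $h(p)\ge0$ and $h(p)+\|\phi(p)\|^2=f(p,p)\le0$. So $h(p)=0$ and $\phi(p)=0$, contradicting $p\in\mathcal X^\circ$. ∎

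**Lemma 3.** *Almost surely, no point is lost.*

*Proof.* Suppose $\Pr(\lambda_0=\infty)>0$. Let $K$ be the support of the law of $\phi(x_0)$ given that $x_0$ is lost. It is bounded by (a). Apply the ergodic theorem to a countable base of open sets. Almost surely:

- every lost point has $\phi(x_t)\in K$;
- every open set meeting $K$ contains $\phi(x_t)$ for infinitely many lost points with $t>0$.

Let $u$ be the point of minimum norm in the closed convex hull of $K$.

**Case 1: $u=0$.** Use Lemma 2 to reach an inner point, and repeat that point many times. This shows that, with positive probability, some bag attains $G_B(0)=\sum_{a\in B}h(a)>0$. Later members are inner and only increase this value.

By Lemma 1 the bag has a final state $B$. The affine function $G_B$ is positive at a point of the closed convex hull of $K$, so the open set $\{G_B>0\}$ meets $K$. Thus $B$ attracts a lost point that arrives after the bag's last change. That point would join $B$ or a younger bag, a contradiction.

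**Case 2: $u\ne0$.** We construct an infinite bag in three steps.

*Step 1: a condition that keeps a bag attractive.* We have $\langle u,\xi\rangle\ge\|u\|^2$ on $K$. Since $K$ is bounded, some convex combination $u'$ of finitely many points $\xi_1,\dots,\xi_J\in K$ satisfies
$$\langle u',\xi\rangle>\gamma:=\|u\|^2/2\qquad\text{for all }\xi\in K.$$
Call a point $a$ *good* if it is inner and $\langle u',\phi(a)\rangle>\gamma$, and *bad* otherwise. Lost points are almost surely good, so a good $y\in\mathcal X$ exists.

Fix a feasible sequence ending in $y$, with length $r$ and first term $z$. Choose $\Lambda\ge1$ strictly larger than the suprema of $|h|$ and $\|\phi\|$ over $z$ and all inner points. Set $\delta=\gamma/(2\gamma+4\Lambda^2)$, and let $O_j$ be the open ball of radius $\gamma/(2\Lambda)$ about $\xi_j$.

Suppose that all members of a bag $B$ have $|h|,\|\phi\|<\Lambda$, and that at most $\delta|B|$ of them are bad. Then
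$$G_B(u')\ge|B|\bigl((1-\delta)\gamma-2\delta\Lambda^2\bigr)=\gamma|B|/2 .$$
So $G_B(\xi_j)\ge\gamma|B|/2$ for some $j$. Since $G_B$ is $\Lambda|B|$-Lipschitz,
$$G_B>0\ \text{ throughout some ball } O_j. \tag{2}$$

*Step 2: the points that reach an old bag.* For $t\ge1$, call $x_t$ an *overflow point* if $\lambda_t\ge t$. These are exactly the points discarded by the run started at time $1$. They are determined by $x_1,x_2,\dots$, and they include all lost points with $t\geq1$.

Divide the positive times into *phases*. A phase ends as soon as it contains, for every $j$, an overflow point with $\phi(x_t)\in O_j$. Let $N_t$ be the number of phases completed by time $t$, and let $E_t$ be the number of bad overflow points up to time $t$. We claim that almost surely
$$\liminf_t N_t/t>0,\qquad E_t/t\to0. \tag{3}$$

For the first claim, choose $L$ so that, with positive probability, the interval $[1,L]$ contains a lost point in each ball. By ergodicity, a positive density of the intervals of length $L$ have this property. Each of them contains the end of a phase, and each time lies in at most $L$ of them.

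For the second claim, a bad overflow point is not lost, so it has $t\le\lambda_t<\infty$. For every $L$, the ergodic theorem then gives $\limsup E_t/t\le\Pr(L\le\lambda_0<\infty)$. The right side tends to $0$ as $L\to\infty$.

By (3), there is a constant $C\ge0$ for which the event
$$F=\{N_t\to\infty,\ \text{and }E_t\le\delta N_t+C\text{ for all }t\}$$
has positive probability. This event depends only on $x_1,x_2,\dots$.

*Step 3: seeding.* Choose an integer $M$ with $r+C\le\delta M$. Let $F'$ be the event that the $r+M$ arrivals ending at time $0$ form a feasible sequence, all obey the bounds $\Lambda$, and end with $M$ good points. These conditions are open, and our fixed sequence followed by $M$ copies of $y$ satisfies them. So $\Pr(F')>0$, and by independence $\Pr(F\cap F')>0$.

On $F\cap F'$, these arrivals form the youngest bag $B$ at time $0$. Afterwards $B$ receives exactly the overflow points that it attracts. We show by induction that $|B|\ge M+\ell$ at the end of phase $\ell$, where $\ell=0$ refers to time $0$.

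Given this bound, the number of bad members is at most $r+C+\delta\ell\le\delta|B|$, so (2) holds. The next phase contains an overflow point in the ball given by (2). Either $B$ grows before that point arrives, or $B$ receives it. This completes the induction.

Thus some bag is infinite with positive probability, contradicting Lemma 1. ∎

**Coupling with OTD.** Fix $L\ge1$, let $k\to\infty$, and put $s=k-L$. For a set $V$, let $h_V$, $\phi_V$ and $q_V$ be the averages of $h$, $\phi$ and $\|\phi\|^2$ over $V$. Then
$$\bar w(V)=c+2h_V+\frac{|V|\,\|\phi_V\|^2-q_V}{|V|-1},\qquad \bar w(V,\{x\})=c+h(x)+h_V+\langle\phi_V,\phi(x)\rangle .$$

Let $\varepsilon_k$ be the largest value of $|\bar w(V)-c|$ and $|\bar w(V,\{x_t\})-c-h(x_t)|$ over $s<t\le k$ and $X_s\subseteq V\subseteq X_{t-1}$. The law of large numbers applies to $X_s$, and the other $L$ points have a joint law that does not depend on $k$. Hence $\varepsilon_k\to0$ in probability.

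Let $\eta_k$ be the smallest value of $|h(x_t)|$ and $|G_B(\phi(x_t))|/|B|$ over $s<t\le k$ and nonempty $B\subseteq\{x_{s+1},\dots,x_{t-1}\}$. By (b) it is almost surely positive, and its law does not depend on $k$. So $\Pr(2\varepsilon_k<\eta_k)\to1$.

On this event, run the stack process from time $s+1$. We claim that for $s\le t\le k$,
$$T_t=(\cdots((V_0,B_1),B_2),\dots,B_p), \tag{4}$$
where the subtree $V_0$ contains $X_s$, and the leaf sets of $B_1,\dots,B_p$ are the current bags from oldest to youngest. This is true at $t=s$ with $p=0$. There are two cases for the next point.

- An outer point stops at the root and adds a new branch.
- An inner point fails the stopping test at every proper ancestor of $V_0$. By (1), it enters the branch $B_i$ there exactly when that bag attracts it. If no bag does, the insertion takes place in $V_0$.

Both cases preserve (4).

**Part 1.** If (4) holds and $\lambda_k<L$, then $k\notin V_0$. So $ij|k$ holds for all $i<j\le k-L$, in $T_k$ and in every later tree. Only $O(Ln^2)$ triples $i<j<k$ have $j>k-L$. Therefore
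$$\limsup_n\mathbb E\,\Delta_{\rm trip}(T_n,C_n)\le\Pr(\lambda_0\ge L).$$
Let $L\to\infty$ and apply Lemma 3.

**Part 2.** The variable $Z=|w_{12}|+|w_{13}|+|w_{23}|$ is integrable. For every $b>0$,
$$\tbinom n3^{-1}\,\mathbb E\,|\operatorname{Rev}(T_n)-\operatorname{Rev}(C_n)|\le b\,\mathbb E\Delta_{\rm trip}(T_n,C_n)+\mathbb E[Z\,\mathbf 1_{Z>b}].$$
Hence the left side tends to $0$. Also, $\bar w(X_k)\to c$ almost surely, while
$$\operatorname{Rev}(C_n)=\sum_{k=3}^n\tbinom{k-1}2\bar w(X_{k-1}),\qquad \mathrm{Rand}=\tbinom n3\bar w(X_n).$$
Both quantities are therefore $(c+o(1))\binom n3$.

**Part 3.** Condition on the unordered sample. The order is uniform, so $C_n$ disagrees with $H_n$ on each triple with probability $2/3$. Disjoint triples are independent, so $\Delta_{\rm trip}(C_n,H_n)$ has variance $O(1/n)$. Now use Part 1 and the triangle inequality.

**Part 4.** Take $L=1$ in the coupling. The event that $x_k$ stops at the root differs from $\{h(x_k)<0\}$ with probability $o(1)$. So there are $(\Pr(h<0)+o(1))n$ root insertions, and each increases the depth of $x_1$. Finally, if (4) holds and $\lambda_k<L$, then $x_k$ has depth at most $L$ in $T_k$. By Lemma 3, these depths are bounded in probability. ∎

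### A.2 Proof of Theorem 2

Call a triple $ij|k$ of $T_n$ *fresh* if $k\le t(\operatorname{lca}(i,j))$, and *stale* otherwise. Each pair lies in $n-2$ triples, so
$$3\operatorname{Rev}(T_n)-(n-2)W=\sum_{ij|k}(2w_{ij}-w_{ik}-w_{jk}). \tag{5}$$

**Fresh triples.** Let $v$ have children $A,B$, and let $R=X_{t(v)}\setminus v$. By Fact 1, the fresh triples with $\operatorname{lca}(i,j)=v$ contribute
$$2|R|\,w(A,B)-|B|\,w(A,R)-|A|\,w(B,R)\ge0. \tag{6}$$

**An invariant.** Write $e(A,B)=\sum_{i\in A,\,j\in B}e_{ij}$ and $D(A)=\sum_{i\in A}D_i$. Each row of $e$ sums to zero, so $e(A,X_t)\ge-D(A)$ for all $A$ and $t$. We claim that every node $S$ satisfies
$$e(S,S)\ge-D(S). \tag{7}$$

This is clear for leaves. Let $v,A,B,R$ be as above. Subtracting the row means in Fact 1 gives $|R|\,e(A,B)\ge|B|\,e(A,R)$. With $\theta=|B|/(|B|+|R|)\in(0,1]$, this becomes
$$e(A,B)\ge\theta\bigl(e(A,X_{t(v)})-e(A,A)\bigr).$$
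By induction,
$$e(A,v)\ge(1-\theta)\,e(A,A)+\theta\,e(A,X_{t(v)})\ge-D(A).$$
Adding the same inequality for $B$ proves (7).

**Stale triples.** Let $\mathcal S_k$ be the set of maximal nodes of $T_n$ created before round $k$. These nodes partition $X_{k-1}$. Since $t(\cdot)$ is nondecreasing towards the root, the stale triples $ij|k$ are exactly those with $i$ and $j$ in a common member of $\mathcal S_k$.

The summand in (5) equals $e_{ij}+e_{ji}-e_{ik}-e_{jk}$. So the stale triples contribute
$$\sum_{k=3}^n\sum_{S\in\mathcal S_k}e(S,S)\;-\;\sum_i\sum_k\nu_i(k)\,e_{ik}.$$
Here $\nu_i(k)=|S|-1$ if $i\in S\in\mathcal S_k$, and $\nu_i(k)=0$ if $k\le i$.

By (7), the first term is at least $-(n-2)\sum_iD_i$. For the second, $\nu_i(k)$ is nondecreasing in $k$ and at most $n-2$. Each set $\{k:\nu_i(k)\ge\ell\}$ is thus a suffix, possibly empty, and
$$\sum_k\nu_i(k)\,e_{ik}=\sum_{\ell=1}^{n-2}\ \sum_{k:\,\nu_i(k)\ge\ell}e_{ik}\le(n-2)D_i .$$
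So (5) is at least $-2(n-2)\sum_iD_i$, which is the first statement.

Now let $w\ge0$. By (6), the fresh triples together earn at least a third of the total weight of their pairs. A stale triple earns the weight of its two earliest points. Hence
$$\operatorname{Rev}(T_n)\ge\tfrac13\sum_{i<j<k}w_{ij}=\tfrac13\operatorname{Rev}(C_n).\qquad∎$$

### A.3 Proof of Theorem 3

Fix a data point $i$. The $n$ entries of its row of $e$ sum to zero and arrive in uniformly random order. Let $P_t$ be their partial sums, so that $D_i\le\max_t|P_t|$.

We have $\mathbb E[P_{t+1}\mid P_1,\dots,P_t]=P_t-P_t/(n-t)$. Thus $P_t/(n-t)$ is a martingale, as in Serfling (1974). Also $\mathbb EP_m^2=\frac{m(n-m)}{n(n-1)}\sigma_i^2$. For $m=\lfloor n/2\rfloor$, Doob's $L^2$ inequality gives
$$\mathbb E\max_{t\le m}P_t^2\le\frac{4n^2}{(n-m)^2}\,\mathbb EP_m^2\le\frac{4n}{n-1}\sigma_i^2\le6\sigma_i^2 .$$
Reversing the order gives the same bound for $t>m$. Hence $\mathbb ED_i\le\sqrt{12}\,\sigma_i$, and the first claim follows from Theorem 2 because $2\sqrt{12}<7$.

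For weights in $[0,1]$ we have $\sigma_i^2\le\sum_{k\ne i}w_{ik}$. By Cauchy–Schwarz, $\sum_i\sigma_i\le\sqrt{2nW}=2W/\sqrt\kappa$, which gives the second claim.

The last claim follows from Theorem 2 and $\mathbb E\operatorname{Rev}(C_n)=\mathrm{Rand}\ge\mathrm{OPT}/3$. ∎

### A.4 Proof of Proposition 1

**Part 1.** Give every pair in $X_{n-2}$ weight $n^{-2}$, and give point $n-1$ weight $0$ to these points. Then the root of $T_{n-1}$ has children $X_{n-2}$ and $\{n-1\}$.

Give point $n$ weight $2$ to point $n-1$ and weight $1$ to all others. OHAC leaves $X_{n-2}$ intact and merges $n$ with $n-1$, so it earns $O(n)$. A caterpillar with $n$ at the bottom earns at least $\binom{n-1}2$.

**Part 2.** Take $q\ge2$ groups, each consisting of one hub and $m$ ordinary points, so $n=q(m+1)$. A hub has weight $1$ to the ordinary points of its own group and weight $\frac12$ to all other ordinary points. The remaining weights are $0$. Then $W=qm(q+1)/2$, and $\kappa\to q+1$ as $m\to\infty$.

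We first show that offline HAC assembles the groups. Suppose each hub has absorbed only points of its own group, all other points are singletons, and the smallest number absorbed is $a<m$. Adding a point of its own group to such a hub has linkage $1/(a+1)$. Adding a foreign point to any hub has at most half this linkage. Joining two hubs that have absorbed $b$ and $b'$ points has linkage
$$\frac{b+b'}{2(b+1)(b'+1)}<\frac1{a+1}.$$
So the next merge is again within a group.

The groups have equal sizes and equal pairwise weights. Hence the triples that meet three groups earn exactly a third of their total weight. The other triples have total weight at most $(n-2)qm+2mW\le\frac4q(n-2)W$. So offline HAC earns at most $(\frac13+\frac4q)(n-2)W$.

Now use the following procedure. Never split before round $n$. In round $n$, split into singletons if $\operatorname{Rev}(C_n)>\mathrm{Rand}$, and otherwise do not split. With $Y=\operatorname{Rev}(C_n)/((n-2)W)$, we obtain
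$$\frac{\mathbb E\operatorname{Rev}(T_n)}{(n-2)W}\le\frac13+\frac4q-\mathbb E\bigl(\tfrac13-Y\bigr)^+ .$$

Fix $q$ and let $m\to\infty$. The rescaled arrival times of the hubs converge to independent uniform variables $\tau_1,\dots,\tau_q$, and those of each group become equidistributed in $[0,1]$. A pair $i<j$ earns $(n-j)w_{ij}$ in $C_n$. Hence $Y\in[0,1]$ converges in law to
$$\frac1q\sum_{\ell=1}^q\frac{1-\tau_\ell^2}2 .$$
This average has mean $\frac13$ and variance $1/(45q)$. By the central limit theorem, $\lim_m\mathbb E(\frac13-Y)^+=\Omega(q^{-1/2})$, which dominates $4/q$ for large $q$. ∎

### A.5 Proof of Theorem 4

We first show by induction that every node of $T_t$ is an interval of $X_t$ in the spatial order. If the new point falls within the span of a node, that node contains both of its spatial neighbors. It therefore contains the nearest neighbor, and OHAC deletes it. So the forest consists of intervals.

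For intervals $A,B,C$ in this order, $\bar w(A,C)<\bar w(A,B)$. Hence HAC merges only adjacent intervals, which completes the induction.

It follows that every triple can be written $ij|k$ with $j$ spatially between $i$ and $k$. With this convention,
$$2\operatorname{Rev}(T_n)-U=\sum_{ij|k}(w_{ij}-w_{jk}).$$

**Fresh triples.** These are handled as in Charikar et al. (2019b). Let $v$ have left child $A$ and right child $B$. Let $L$ and $R$ be the points of $X_{t(v)}$ to the left and to the right of $v$. Both were unions of trees when $v$ was created. By Fact 1, the fresh triples at $v$ contribute
$$\bigl(|L|\,w(A,B)-|B|\,w(A,L)\bigr)+\bigl(|R|\,w(A,B)-|A|\,w(B,R)\bigr)\ge0 .$$

**Stale triples.** Each contributes at least $-w_{jk}$. Fix three data points $i,j,k$ with $j$ in the middle, and suppose the closed interval between $i$ and $j$ holds $m\ge2$ data points. All of them lie in $\operatorname{lca}(i,j)$. So $ij|k$ can be stale only if $k$ arrives after all $m$ of them, which has probability $1/(m+1)$.

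For a fixed ordered pair $(j,k)$, each value of $m$ corresponds to at most one $i$. The expected loss is therefore at most
$$2W\sum_{m=2}^{n-1}\frac1{m+1}\le2W\ln n .$$
This proves the first inequality.

In each triple the two extreme points have the smallest similarity. So $U\ge\frac23(n-2)W$, which gives the second. ∎

## Appendix B: Examples satisfying Assumption 1

In each example the distribution has a density and connected support. For (b), we use the fact that a real-analytic function that is not identically zero vanishes only on a Lebesgue-null set.

**Example 1 (squared Euclidean distance).** Let $w(x,y)=M-\|x-y\|^2$, and let the distribution have mean $m$ and finite variance $s^2=\mathbb E\|x-m\|^2$. Take
$$c=M-2s^2,\qquad h(x)=s^2-\|x-m\|^2,\qquad \phi(x)=\sqrt2\,(x-m).$$
Inner points lie in a ball, which gives (a). The expressions in (b) are nonzero polynomials. The functions $h$ and $\phi$ have no common zero, which gives (c).

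**Example 2 (Gaussian kernel).** Write $w(x,y)=\langle\psi(x),\psi(y)\rangle$ with $\psi$ continuous and $\|\psi\|=1$, and let $m=\mathbb E\psi$. Take
$$c=\|m\|^2\in(0,1),\qquad \phi=\psi-m,\qquad h=\langle m,\phi\rangle.$$
These are bounded and $\phi$ never vanishes, which gives (a) and (c). The function $h(x)=\mathbb Ew(x,x_1)-c$ is analytic and tends to $-c$ at infinity. The sum in (b) equals $\sum_{j=2}^r\bigl(w(x_1,x_j)-c-h(x_1)\bigr)$, which is analytic and nonconstant in $x_2$.

**Example 3 (dot product).** Use the formulas of Example 2 with $\psi(x)=x$. Suppose the support is bounded, the mean $m$ is nonzero, and $\mathcal X\setminus\{m\}$ is connected. Then (a) and (c) are immediate, and the expressions in (b) are nonzero polynomials.
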